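# Sharp inequalities for uniform deviations of sample averages of unbounded functions

Claude

*Autonomous unpublished manuscript*

**Key words:** Vapnik–Chervonenkis inequality, relative deviations, covering numbers, self-normalized sums, empirical risk minimization.

### Abstract

We strengthen the inequality of Bartlett and Lugosi (1999) for uniform relative deviations. The new bound holds for unbounded nonnegative functions, uses $d_1$ rather than $d_\infty$ covering numbers, and needs no condition on the sample size. Its exponent is twice the original one and is optimal. We obtain the same exponent for arbitrary classes of integrable real-valued functions, and apply both results to empirical loss minimization.

## 1 Introduction

Let $X_1,X_2,\ldots$ be independent random elements of a measurable space with common distribution $P$, and write $X_1^n=(X_1,\ldots,X_n)$. Let $\mathcal F$ be a class of integrable real functions, assumed countable to avoid questions of measurability. Our aim is to compare
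$$P_n(f)=\frac1n\sum_{i=1}^n f(X_i)\qquad\text{and}\qquad P(f)=\mathbf Ef(X_1)$$
for all $f\in\mathcal F$ at once, on a scale adapted to each $f$.

For $\delta\ge0$, the $d_1$ covering number $N_1(\mathcal F,x_1^m,\delta)$ is the least number of vectors $g\in\mathbb R^m$ such that every $f\in\mathcal F$ satisfies $\frac1m\sum_i|f(x_i)-g_i|\le\delta$ for one of them. Replacing the average by a maximum gives the $d_\infty$ covering number $N_\infty\ge N_1$.

For $[0,1]$-valued functions and $n\ge1/\gamma^2$, Bartlett and Lugosi (1999) proved
$$\mathbf P\left[\sup_{f\in\mathcal F}\frac{P(f)-P_n(f)-\gamma}{\sqrt{P(f)}}>\epsilon\right]\le2\,\mathbf EN_\infty\left(\mathcal F,X_1^{2n},\frac\gamma4\right)e^{-n\epsilon^2/4},\tag{1}$$
together with the same bound with $P$ and $P_n$ exchanged. This extends the inequality for sets of Vapnik and Chervonenkis (1974) and Anthony and Shawe-Taylor (1993). Bartlett and Lugosi observed that the $d_\infty$ metric and the condition on $n$ keep (1) from implying the inequality of Haussler (1992),
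$$\mathbf P\left[\sup_{f\in\mathcal F}\frac{|P(f)-P_n(f)|}{P(f)+P_n(f)+\nu}>\beta\right]\le4\,\mathbf EN_1\left(\mathcal F,X_1^{2n},\frac{\beta\nu}8\right)e^{-n\nu\beta^2/8}.\tag{2}$$

For classes of sets, Catoni (2004) approached the exponent $n\epsilon^2/2$ by counting traces on $(k+1)n$ points with $k$ large. Portier (2026) reduced the leading factors for sets and treated bounded VC-subgraph classes, with exponent $n\epsilon^2/4$. Maurer and Pontil (2009) normalized by the sample variance, for bounded functions and $d_\infty$ covers, with leading exponent $n\epsilon^2/18$.

Less is known without boundedness. For a single nonnegative function, Maurer (2003) showed that $P(f)-P_n(f)>\epsilon\sqrt{P(f^2)}$ has probability at most $e^{-n\epsilon^2/2}$. The closest uniform versions are those of Cortes, Greenberg and Mohri (2019), based on shatter coefficients, and Cortes, Mohri and Suresh (2021), based on $d_\infty$ covers of radius $\gamma/2$. Both have exponent $n\epsilon^2/4$ and enlarge the deviation by a factor of order $\sqrt{\log(1/\epsilon)}$. Eshima, Esposito and Paudice (2026) give Rademacher bounds in terms of a moment bound common to the whole class. For signed unbounded functions, Panchenko (2003) proved self-normalized bounds with a smaller exponent than the Gaussian one.

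In Section 2 we show that the bound for a single nonnegative function holds uniformly at the cost of four times the expected $d_1$ covering number. This implies both (1) and (2). We then remove the sign restriction, keeping the optimal exponent. Section 3 gives consequences for learning. Like (1) and (2), our bounds use covers at a single scale, so they complement chaining bounds such as those of Giné and Koltchinskii (2006).

## 2 The inequalities

Throughout, $n\ge1$, $\gamma\ge0$ and $\epsilon>0$ are arbitrary. We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

**Theorem 1** *Suppose that the functions in $\mathcal F$ are nonnegative. Let $1<p\le2$ and $q=p/(p-1)$. Then*
$$\mathbf P\left[\exists f\in\mathcal F:\ P(f)-P_n(f)>\gamma+\epsilon\,P(f^p)^{1/p}\right]\le4\,\mathbf EN_1\left(\mathcal F,X_1^{2n},\frac\gamma4\right)e^{-n\epsilon^q/q}$$
*and*
$$\mathbf P\left[\exists f\in\mathcal F:\ P_n(f)-P(f)>\gamma+\epsilon\,P_n(f^p)^{1/p}\right]\le4\,\mathbf EN_1\left(\mathcal F,X_1^{2n},\frac\gamma4\right)e^{-n\epsilon^q/q}.$$

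For $[0,1]$-valued functions we have $f^2\le f$, so for $p=2$ these events contain those of (1) and its companion. Even the square root of the new bound, $2\sqrt{\mathbf EN_1}\,e^{-n\epsilon^2/4}$, is at most the right-hand side of (1).

**Theorem 2** *There is an absolute constant $C$ such that, for every class $\mathcal F$ of integrable real functions,*
$$\mathbf P\left[\exists f\in\mathcal F:\ P_n(f)-P(f)>\gamma+\epsilon\sqrt{P_n(f_+^2)+P(f_-^2)}\right]\le C\,\mathbf EN_1\left(\mathcal F,X_1^{3n},\frac\gamma{20}\right)e^{-n\epsilon^2/2}.$$

Deviations in the other direction are covered by applying this to $-\mathcal F$. For a single sum, the normalization appears in the exponential inequalities of Delyon (2009).

Both proofs split a sample of Poisson size with coins whose bias depends on $\lambda f$, where $\lambda>0$ is a Chernoff parameter. Poissonization is classical, sums of maximized likelihoods go back to Shtarkov (1987), and our truncations resemble those of Catoni (2012). The difficulty is that the right $\lambda$ depends on $f$ and on the data. We avoid a union bound over $\lambda$ by always selecting the smallest value that exhibits a deviation. For a single product of e-values, Ming, Ramdas, Shen, Wang and Waudby-Smith (2026) show by another method that such a parameter can be optimized at no cost.

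We first fix some notation. Let $D$ be $[0,\infty)$ or $\mathbb R$, and suppose that all $f\in\mathcal F$ take values in $D$. Let $u:D\to(0,\infty)$ be monotone with $u(0)=1$, let $\kappa>0$, and put $v=1+\kappa-u$. Assume that $0<v\le b$ and that $\log u$ and $\log v$ are $\Lambda$-Lipschitz. For a finite sequence $x$ of any length, define
$$M_{f,\lambda}(x)=e^{-nP(u(\lambda f)-1)}\prod_i u(\lambda f(x_i)).$$
Given $R,\eta\ge0$ and $s\in\mathbb R$, let $B_k$ be the event that
$$\log M_{f,\lambda}(x)>s+(\Lambda+\eta)\lambda R\tag{3}$$
holds at $x=X_1^k$ for some $f\in\mathcal F$ and $\lambda>0$. Let $K,K',K''$ be Poisson variables with means $n$, $bn$ and $(1+\kappa)n$, independent of each other and of the $X_i$.

**Lemma 1** *If $D=[0,\infty)$, put $A=1$. If $D=\mathbb R$, assume $\eta>0$ and put $A=1+\Lambda/\eta$. Let $\ell\ge1$ be an integer and $N=N_1(\mathcal F,X_1^\ell,R/\ell)$. Then for every $r\in[1,\infty]$,*
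$$\mathbf P\left[B_K,\ K+K'\le\ell,\ N\le r\right]\le Ae^{-s}\,\mathbf P[K''\le\ell]\,\mathbf E\min(N,r).$$

**Proof.** Since $M_{f,\lambda}$ is continuous in $\lambda$, rational values of $\lambda$ suffice in (3). By monotone convergence we may therefore restrict (3) to a finite list of pairs $(f_j,\lambda_j)$, numbered so that $\lambda_1\le\lambda_2\le\cdots$. Let $J(x)$ be the least $j$ for which $(f_j,\lambda_j)$ satisfies (3) at $x$, with $J(x)=\infty$ if there is none.

Fix $z=(z_1,\ldots,z_m)$, identify each $f$ with its vector of values on $z$, and write $z_S=(z_i)_{i\in S}$. For $g\in D^m$, define a probability distribution on subsets $S$ of $\{1,\ldots,m\}$ by
$$Q_{g,\lambda}(S)=(1+\kappa)^{-m}\prod_{i\in S}u(\lambda g_i)\prod_{i\notin S}v(\lambda g_i).$$
Let $I_g=\{j:\sum_i|f_j(z_i)-g_i|\le R\}$.

STEP 1. For every $g\in D^m$,
$$\sum_{j\in I_g}e^{-\eta\lambda_jR}\,Q_{g,\lambda_j}\{S:J(z_S)=j\}\le A.$$

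PROOF: Take independent uniform variables $U_i$ on $[0,1]$ and set
$$S(\lambda)=\{i:(1+\kappa)U_i\le u(\lambda g_i)\}.$$
This set has law $Q_{g,\lambda}$. Call $j\in I_g$ a *hit* if $J(z_{S(\lambda_j)})=j$, and give it weight $e^{-\eta\lambda_jR}$. The sum to be bounded is the expected total weight of the hits.

As $\lambda$ increases, each index $i$ changes its membership in $S(\lambda)$ at most once. If $u$ is nondecreasing, $i$ can enter only when $g_i>0$ and leave only when $g_i<0$. If $u$ is nonincreasing, the directions are reversed. Put
$$W_j=\{i:f_j(z_i)g_i<0\}.$$
A change at $i\notin W_j$ either adds a factor at least $1$ to $M_{f_j,\lambda_j}(z_S)$ or removes a factor at most $1$. It therefore cannot decrease this quantity.

Suppose that $j<j'$ are both hits. The pair $(f_j,\lambda_j)$ satisfies (3) at $z_{S(\lambda_j)}$, but, by the minimality in the definition of $J$, not at $z_{S(\lambda_{j'})}$. Hence some $i\in W_j$ changes membership between $\lambda_j$ and $\lambda_{j'}$. If $D=[0,\infty)$ or $R=0$, then $W_j$ is empty for every $j\in I_g$. There is then at most one hit, and the claim follows.

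In the remaining case, note that for $j\in I_g$,
$$\sum_{i\in W_j}|g_i|\le\sum_i|f_j(z_i)-g_i|\le R.$$
Condition on the history $\mathcal H_j=(S(\lambda))_{\lambda\le\lambda_j}$. The indices remain independent. Index $i$ keeps its membership up to time $\lambda_j+a$ with conditional probability
$$1,\qquad\frac{u((\lambda_j+a)g_i)}{u(\lambda_jg_i)}\qquad\text{or}\qquad\frac{v((\lambda_j+a)g_i)}{v(\lambda_jg_i)},$$
according as it cannot move, can still leave, or can still enter. Each of these is at least $e^{-\Lambda a|g_i|}$. So the waiting time $\tau_j$ from $\lambda_j$ to the next change in $W_j$ satisfies $\mathbf P[\tau_j\ge a\mid\mathcal H_j]\ge e^{-\Lambda Ra}$, and
$$\mathbf E\left[e^{-\eta R\tau_j}\mid\mathcal H_j\right]\le\frac\Lambda{\Lambda+\eta}.$$

Let $w_k$ be the weight of the $k$th hit, or $0$ if there are fewer than $k$ hits. The event that $j$ is the $k$th hit is determined by $\mathcal H_j$, and on this event $w_{k+1}\le w_ke^{-\eta R\tau_j}$. Thus $\mathbf Ew_{k+1}\le\frac\Lambda{\Lambda+\eta}\mathbf Ew_k$. Since $w_1\le1$, summing gives $\sum_k\mathbf Ew_k\le1+\Lambda/\eta$.

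STEP 2. Let $N(z)=N_1(\mathcal F,z,R/m)$, with $N(z)=1$ for the empty sequence. Then
$$T(z):=\sum_je^{-(\Lambda+\eta)\lambda_jR}\,Q_{f_j,\lambda_j}\{S:J(z_S)=j\}\le A\,N(z).$$

PROOF: Assume $N(z)<\infty$ and take a minimal cover. Its vectors may be taken in $D^m$, by passing to positive parts if $D=[0,\infty)$. Every $j$ belongs to $I_g$ for some $g$ in the cover. For such $g$, the Lipschitz assumption gives $Q_{f_j,\lambda_j}(S)\le e^{\Lambda\lambda_jR}Q_{g,\lambda_j}(S)$ for all $S$. Now sum Step 1 over the cover.

STEP 3. Let $Z=X_1^{K''}$, and let $\phi(z)$ be the indicator that $z$ has at most $\ell$ points and $N(z)\le r$. Then
$$e^s\,\mathbf P[B_K,\ K+K'\le\ell,\ N\le r]\le\mathbf E[T(Z)\phi(Z)]\le A\,\mathbf P[K''\le\ell]\,\mathbf E\min(N,r).$$

PROOF: The number $N(z)$ refers to the fixed unnormalized radius $R$, so it cannot increase when points are deleted. The second inequality therefore follows from Step 2.

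For the first, fix $j$ and, given $Z$, draw $S$ from $Q_{f_j,\lambda_j}$. We use two standard facts about Poisson processes (see Last and Penrose, 2017):

- $Z_S$ and $Z_{S^c}$ are independent Poisson processes with intensities $n\,u(\lambda_jf_j)\,dP$ and $n\,v(\lambda_jf_j)\,dP$.
- The law of $Z_S$ has density $M_{f_j,\lambda_j}$ with respect to the law of the Poisson process $X_1^K$.

Since $v\le b$, a copy of $Z_{S^c}$ independent of $X_1^K$ is obtained by keeping each point $x$ of $X_{K+1},\ldots,X_{K+K'}$ with probability $v(\lambda_jf_j(x))/b$. If $K+K'\le\ell$ and $N\le r$, then $\phi=1$ on the union of $X_1^K$ and this copy. Consequently
$$\mathbf E\left[\phi(Z)\,Q_{f_j,\lambda_j}\{S:J(Z_S)=j\}\right]\ge\mathbf E\left[M_{f_j,\lambda_j}(X_1^K)\,\mathbf 1\{J(X_1^K)=j,\ K+K'\le\ell,\ N\le r\}\right].$$
Multiply by $e^{-(\Lambda+\eta)\lambda_jR}$, apply (3), and sum over $j$. This proves Step 3 and the lemma. □

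**Proof of Theorem 1.** Let $h(y)=y-y^2/2$ for $0\le y\le1$, and $h(y)=1/2$ for $y>1$. For all $y\ge0$,
$$h(y)\ge y-\frac{y^p}p,\qquad1-h(y)\ge e^{-y},\qquad e^{h(y)}\le1+y.\tag{4}$$
On $[0,1]$ these follow from $y^2/2\le y^p/p$ and Taylor's formula. For $y>1$ they follow by monotonicity from the case $y=1$.

We use Lemma 1 with $D=[0,\infty)$ and
$$\ell=2n,\quad b=1,\quad\Lambda=2,\quad\eta=0,\quad R=n\gamma/2,\quad s=n\epsilon^q/q.$$
Then $N=N_1(\mathcal F,X_1^{2n},\gamma/4)$, and the right-hand side of (3) is $s+\lambda n\gamma$. For each of the two inequalities we choose $u$ so that $B_n$ contains the event in question and
$$\mathbf P[B_n,\ N\le r]\le4e^{-s}\,\mathbf E\min(N,r).\tag{5}$$
Taking $r=\infty$ then proves the theorem.

For the first inequality take $u=1-h$ and $\kappa=1/2$. Both $u$ and $v=1/2+h$ are $1$-Lipschitz with values in $[1/2,1]$, so the assumptions of the lemma hold. Suppose that $P(f)-P_n(f)>\gamma+\epsilon P(f^p)^{1/p}$. Then $0<P(f^p)<\infty$. With $\lambda=\epsilon^{q-1}P(f^p)^{-1/p}$, (4) gives
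$$\frac1n\log M_{f,\lambda}(X_1^n)\ge\lambda\big(P(f)-P_n(f)\big)-\frac{\lambda^pP(f^p)}p>\lambda\gamma+\frac{\epsilon^q}q,$$
so $B_n$ occurs.

Since $u\le1$, we have $B_n\subset B_k$ for $k\le n$. A Poisson variable with integer mean $n$ is at most $n$ with probability at least $1/2$ (Teicher, 1955). Hence $\mathbf P[K\le n,\ K'\le n]\ge1/4$, and Lemma 1 gives (5).

For the second inequality take $u=e^h$ and $\kappa=1$. Then $0<v=2-u\le1$, and $\log u$ is $1$-Lipschitz. For $0\le y<1$, (4) gives $v(y)\ge1-y$, so
$$|(\log v)'(y)|=\frac{(1-y)u(y)}{v(y)}\le\sqrt e<2.$$
Thus the lemma applies. Suppose that $P_n(f)-P(f)>\gamma+\epsilon P_n(f^p)^{1/p}$. Then $P_n(f^p)>0$. With $\lambda=\epsilon^{q-1}P_n(f^p)^{-1/p}$, (4) gives
$$\frac1n\log M_{f,\lambda}(X_1^n)\ge\lambda\big(P_n(f)-P(f)\big)-\frac{\lambda^pP_n(f^p)}p>\lambda\gamma+\frac{\epsilon^q}q,$$
so again $B_n$ occurs.

Now $u\ge1$, so $B_n\subset B_k$ for $k\ge n$. Also $K''$ has the law of $K+K'$. Therefore (5) follows from the lemma once we show that
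$$\alpha:=\mathbf P[K\ge n,\ K+K'\le2n]\ge\tfrac14\,\mathbf P[K+K'\le2n].$$
Write $\pi_k=\mathbf P[K=k]$. For $0\le j<n$,
$$\frac{\pi_{n+j}}{\pi_{n-1-j}}=\prod_{i=1}^j\frac{n^2}{n^2-i^2}\ge1.$$
It follows that
$$\alpha=\sum_{j=0}^n\pi_{n+j}\,\mathbf P[K'\le n-j]\ge\mathbf P[K'\le K<n]\ge\tfrac12\,\mathbf P[K<n,\ K'<n].$$
By the symmetry between $K$ and $K'$,
$$\mathbf P[K+K'\le2n]\le2\alpha+\mathbf P[K<n,\ K'<n]\le4\alpha.\qquad\square$$

For signed functions the events $B_k$ are not monotone in $k$. We compensate by choosing $u$ with a third-order surplus over the inequalities needed for the exponent.

**Proof of Theorem 2.** Let $\bar y=\max(-1,\min(y,1))$, and put
$$u_0(y)=e^{y-y_+^2/2},\qquad u_1(y)=1+y+\frac{y_-^2}2,\qquad u(y)=\frac{u_0(\bar y)+u_1(\bar y)}2.$$
The function $u$ is nondecreasing and $1$-Lipschitz, with $u(0)=1$ and $2/5\le u\le11/6$. Write $t=n\epsilon^2/2$. Lemma 1 applies with $D=\mathbb R$ and
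$$\kappa=1,\quad b=\tfrac85,\quad\Lambda=6,\quad\eta=\tfrac13,\quad\ell=3n,\quad R=\tfrac{3n\gamma}{20},\quad s=t-1.$$
Then $A=19$ and $N=N_1(\mathcal F,X_1^{3n},\gamma/20)$. The right-hand side of (3) is $t-1+\frac{19}{20}\lambda n\gamma$.

STEP 1. Let $\omega(x)=x^3/(1+x)$. There is an absolute constant $c_0>0$ such that, for all real $y$,
$$\begin{aligned}\Delta_0(y)&:=\log u(y)-y+y_+^2/2\ \ge\ c_0\big(|\bar y|^3+\omega(y_+)\big),\\ \Delta_1(y)&:=1+y+y_-^2/2-u(y)\ \ge\ c_0\big(|\bar y|^3+\omega(y_-)\big).\end{aligned}$$

PROOF: The ratio $(u_1(y)-u_0(y))/|y|^3$ is positive and continuous for $y\ne0$. Its limits at zero are $1/3$ from the right and $1/6$ from the left. It is therefore bounded away from zero on $[-1,1]$. On that interval,
$$\Delta_0=\log(u/u_0)\ge(u_1-u_0)/4,\qquad\Delta_1=(u_1-u_0)/2.$$
For $y>1$ we have $\Delta_0(y)=\Delta_0(1)+(y-1)^2/2$ and $\Delta_1(y)\ge\Delta_1(1)$. For $y<-1$ we have $\Delta_1(y)=\Delta_1(-1)+(y+1)^2/2$ and $\Delta_0(y)\ge\Delta_0(-1)$. The claim follows because $\omega(x)\le\min(x^2,x^3)$.

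STEP 2. Let $E$ be the event in the theorem. On $E$, let $f$ be the first function that exhibits it, in a fixed enumeration of $\mathcal F$. Set
$$V=P_n(f_+^2)+P(f_-^2),\quad\lambda=\frac\epsilon{\sqrt V},\quad\xi=\log u(\lambda f),\quad\rho=\max\left(\epsilon,\sqrt{P(\xi^2)},\sqrt{P_n(\xi^2)}\right).$$
There is an absolute constant $c\in(0,1/5]$ such that, on $E$,
$$\log M_{f,\lambda}(X_1^n)>t+\lambda n\gamma+cn\rho^3.\tag{6}$$

PROOF: On $E$ we have
$$\epsilon\sqrt V<P_n(f)-P(f)\le P_n(f_+)+P(f_-)\le\sqrt{2V}.$$
Hence $0<V<\infty$ and $\epsilon<\sqrt2$. Put $y=\lambda f$, so that $P_n(y_+^2)+P(y_-^2)=\epsilon^2$. Then
$$\frac1n\log M_{f,\lambda}(X_1^n)=P_n(y)-P(y)-\frac{\epsilon^2}2+P_n(\Delta_0(y))+P(\Delta_1(y)),$$
and $P_n(y)-P(y)>\lambda\gamma+\epsilon^2$.

It remains to bound the last two terms from below, using Step 1. Since $|\xi|\le\frac52|\bar y|$, Jensen's inequality gives $P(|\bar y|^3)\ge(2/5)^3P(\xi^2)^{3/2}$, and likewise for $P_n$. Next, $w\mapsto\omega(\sqrt w)$ is increasing and convex, and one of $P_n(y_+^2)$ and $P(y_-^2)$ is at least $\epsilon^2/2$. Therefore
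$$P_n(\omega(y_+))+P(\omega(y_-))\ge\omega(\epsilon/\sqrt2)\ge\epsilon^3/6.$$
Together these bounds give (6).

STEP 3. Split $E$ into $E^+=E\cap\{P(\xi)\ge0\}$ and $E^-=E\cap\{P(\xi)<0\}$. For every integer $m$ with $0\le m\le c\sqrt n/4$,
$$\mathbf P[B_{n+m}]\ge\tfrac12\mathbf P[E^+],\qquad\mathbf P[B_{n-m}]\ge\tfrac12\mathbf P[E^-].$$

PROOF: Condition on $X_1^n$, which fixes $f$ and $\lambda$. Write $G=\log M_{f,\lambda}(X_1^n)$, which is positive on $E$.

On $E^+$, append $X_{n+1},\ldots,X_{n+m}$. The new value of $\log M_{f,\lambda}$ has conditional mean at least $G$ and variance at most $m\rho^2$.

On $E^-$, delete $m$ points chosen uniformly without replacement. The new value has conditional variance at most $mP_n(\xi^2)\le m\rho^2$. Its conditional mean is
$$G-mP_n(\xi)=\left(1-\frac mn\right)G-mP(e^\xi-1)\ge\left(1-\frac mn\right)G-m\rho^2.$$
Here we used $P(\xi)<0$ and $e^\xi-1\le\xi+\xi^2$, which holds since $|\xi|\le1$.

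By Cantelli's inequality, a random variable is at least its mean minus its standard deviation with probability at least $1/2$. Also $\sqrt m\,\rho\le(m\rho^2+1)/2$ and $m/n\le1/20$. So in both cases, with conditional probability at least $1/2$, the new value is at least
$$\left(1-\frac mn\right)G-\frac32m\rho^2-\frac12\ >\ t+\frac{19}{20}\lambda n\gamma+\frac c2n\rho^3-2m\rho^2-\frac12,$$
by (6) and $mt/n\le m\rho^2/2$.

Considering the cases $\sqrt n\rho\le1$ and $\sqrt n\rho>1$ shows that $\sqrt n\rho^2\le1+n\rho^3$. Hence $2m\rho^2\le\frac c2(1+n\rho^3)$, and the modified sample satisfies (3). Finally, deleting an independent random set of $m$ indices from $X_1^n$ leaves a sample distributed as $X_1^{n-m}$. This proves Step 3.

The probabilities
$$\mathbf P[0\le K-n\le c\sqrt n/4]\qquad\text{and}\qquad\mathbf P[0\le n-K\le c\sqrt n/4]$$
are positive for every $n$, and have positive limits by the central limit theorem. Both are therefore at least an absolute constant $c_1>0$. On either event $K\le1.05n$, and Markov's inequality gives $\mathbf P[K'\le1.95n]\ge1/6$. Step 3 and Lemma 1 now yield
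$$\frac{c_1}6\left(\frac12\mathbf P[E^\pm]-\mathbf P[N>r]\right)\le19e^{1-t}\,\mathbf E\min(N,r).$$
Adding the two cases, we obtain
$$\mathbf P[E]\le Ce^{-t}\,\mathbf E\min(N,r)+4\,\mathbf P[N>r].\tag{7}$$
The theorem is the case $r=\infty$. □

**Remark.** For heavy-tailed classes the expected covering number can be infinite, but a quantile is enough. By (5), each probability in Theorem 1 is at most $4re^{-n\epsilon^q/q}+\mathbf P[N>r]$ for every $r\ge1$. Inequality (7) is the corresponding form of Theorem 2. □

**Remark.** Applied to $\mathcal F_0=\{f-P(f):f\in\mathcal F\}$, Theorem 2 normalizes each deviation by the square root of
$$P_n\big((f-P(f))_+^2\big)+P\big((f-P(f))_-^2\big),$$
whose expectation is exactly $\mathrm{var}(f(X_1))$. No higher moments or remainder terms appear. If the means lie in $[-a,a]$ with $a>0$, then $N_1(\mathcal F_0,x,2\delta)\le\lceil a/\delta\rceil N_1(\mathcal F,x,\delta)$ for $\delta>0$. □

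**Remark.** The exponent $n\epsilon^2/2$ is optimal in both theorems. With this exponent, the first power of the covering number is optimal too. To see this, suppose that a bound $C'(\mathbf EN_1)^ae^{-c'n\epsilon^2}$ held with $a\ge0$ and $p=2$. Let $\mathcal F$ consist of the indicators of $k$ independent events of probability $\theta$, and take $\gamma=0$ and $\epsilon=x/\sqrt n$. Letting $n\to\infty$ and then $\theta\to0$ gives
$$1-\Phi(x)^k\le C'k^ae^{-c'x^2},$$
where $\Phi$ is the standard normal distribution function. As $x\to\infty$, the choice $k=1$ forces $c'\le1/2$, and the choice $k=\lceil1/(1-\Phi(x))\rceil$ forces $a\ge2c'$. □

**Remark.** For $p=2$ and $\epsilon<1$, the first inequality of Theorem 1 also holds with radius $(1-\epsilon)\gamma/2$. Indeed, when $r=\infty$, Step 3 of Lemma 1 needs only that the size of $Z_{S^c}$ is stochastically at most $K'$. So $v\le b$ may be weakened to $P(v(\lambda_jf_j))\le b$ for the listed pairs. List only pairs with $\lambda=\epsilon/\sqrt{P(f^2)}$, and take $u=1-h$, $\kappa=1-\epsilon$, $\Lambda=1/\kappa$ and $R=\kappa n\gamma$. Then $P(v(\lambda f))\le\kappa+\lambda P(f)\le1$, and the rest of the proof is unchanged.

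No radius $a\gamma$ with a fixed $a>1/2$ is possible for small $\epsilon$. Let $P$ be uniform on $[0,1]$, let $\gamma>0$, and let $\mathcal F$ consist of the functions $2a\gamma\mathbf 1_U$, where $U$ is a finite union of rational intervals. The constant $a\gamma$ covers this class at radius $a\gamma$. Yet $U$ can miss the sample and have measure arbitrarily close to one. For $\epsilon<1-1/(2a)$, the event therefore has probability one for every $n$.

We do not claim that the leading factors, the other radii, or the $3n$ points in Theorem 2 are best possible. □

Theorem 1 also gives a version of (2) with the same covering number and eight times the exponent.

**Corollary 1** *If the functions in $\mathcal F$ take values in $[0,1]$, then for all $n\ge1$ and $\beta,\nu>0$,*
$$\mathbf P\left[\sup_{f\in\mathcal F}\frac{|P(f)-P_n(f)|}{P(f)+P_n(f)+\nu}>\beta\right]\le8\,\mathbf EN_1\left(\mathcal F,X_1^{2n},\frac{\beta\nu}8\right)e^{-n\nu\beta^2}.$$

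**Proof.** Suppose that the ratio exceeds $\beta$ for some $f$, and put $\mu=\max(P(f),P_n(f))$. Then
$$|P(f)-P_n(f)|-\frac{\beta\nu}2>\beta\left(\mu+\frac\nu2\right)\ge\beta\sqrt{2\nu\mu}.$$
Since $\mu$ bounds both $P(f^2)$ and $P_n(f^2)$, one of the two events of Theorem 1 occurs with $p=2$, $\gamma=\beta\nu/2$ and $\epsilon=\beta\sqrt{2\nu}$. □

This implies (2) for all values of the parameters, because $\min(1,x)\le x^{1/8}$ and $\mathbf EN_1\ge1$.

## 3 Application to learning

Let $D_n=((X_1,Y_1),\ldots,(X_n,Y_n))$ consist of independent copies of a pair $(X,Y)$. In this section $P$ and $P_n$ refer to these pairs. For a decision rule $f\in\mathcal F$, let $l_f(x,y)=l(f(x),y)$ be its loss, assumed integrable. Write
$$\mathcal L=\{l_f:f\in\mathcal F\},\qquad L(f)=P(l_f),\qquad L_n(f)=P_n(l_f).$$
Suppose that $f^*$ minimizes $L$ and $f_n$ minimizes $L_n$ over $\mathcal F$, and put $L^*=L(f^*)$.

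**Theorem 3** *With $g=l_{f_n}-l_{f^*}$,*
$$\mathbf P\left[L(f_n)-L^*>\gamma+\epsilon\sqrt{P(g_+^2)+P_n(g_-^2)}\right]\le C\,\mathbf EN_1\left(\mathcal L,D_{3n},\frac\gamma{20}\right)e^{-n\epsilon^2/2}.$$
*If the loss is nonnegative and, for some $B>0$, $P(l_f^2)\le B\,L(f)$ for all $f\in\mathcal F$, then also*
$$\mathbf P[L(f_n)-L^*>2\epsilon]\le4\,\mathbf EN_1\left(\mathcal L,D_{2n},\frac\epsilon8\right)e^{-n\epsilon^2/(B(2L^*+4\epsilon))}+\mathbf P\left[L_n(f^*)>L^*+\frac\epsilon2\right].$$

**Proof.** The class $\{l_{f^*}-l_f:f\in\mathcal F\}$ has the same covering numbers as $\mathcal L$. The first claim follows from Theorem 2 for this class, since $P_n(g)\le0$.

For the second, suppose that $L(f_n)>L^*+2\epsilon$ and $L_n(f^*)\le L^*+\epsilon/2$. Then $L_n(f_n)\le L^*+\epsilon/2$. The function $x\mapsto(x-L^*-\epsilon)/\sqrt x$ is increasing, so
$$\frac{L(f_n)-L_n(f_n)-\epsilon/2}{\sqrt{P(l_{f_n}^2)}}\ge\frac{L(f_n)-L^*-\epsilon}{\sqrt{B\,L(f_n)}}>\frac\epsilon{\sqrt{B(L^*+2\epsilon)}}.$$
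Apply the first inequality of Theorem 1 to $\mathcal L$, with $p=2$ and $\gamma=\epsilon/2$. □

**Remark.** The last probability in Theorem 3 involves a single function, and Chebyshev's inequality bounds it by $4BL^*/(n\epsilon^2)$. For losses in $[0,1]$ one may take $B=1$, and Bernstein's inequality bounds it by $e^{-n\epsilon^2/(8L^*+2\epsilon)}$. This gives Theorem 2 of Bartlett and Lugosi (1999) with $4\,\mathbf EN_1$ in place of $2\,\mathbf EN_\infty$ and twice the exponent in the covering term. □

## References

Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. *Discrete Applied Mathematics*, 47:207–217.

Bartlett, P. and Lugosi, G. (1999). An inequality for uniform deviations of sample averages from their means. *Statistics & Probability Letters*, 44:55–62.

Catoni, O. (2004). Improved Vapnik Cervonenkis bounds. arXiv:math/0410280.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48:1148–1185.

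Cortes, C., Greenberg, S., and Mohri, M. (2019). Relative deviation learning bounds and generalization with unbounded loss functions. *Annals of Mathematics and Artificial Intelligence*, 85:45–70.

Cortes, C., Mohri, M., and Suresh, A. T. (2021). Relative deviation margin bounds. *International Conference on Machine Learning*. arXiv:2006.14950.

Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14:752–779.

Eshima, H., Esposito, A. R., and Paudice, A. (2026). A one-sided McDiarmid-type inequality for heavy tails via reverse KL tensorization. arXiv:2610.21103.

Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability*, 34:1143–1216.

Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100:78–150.

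Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), Article 15.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *Conference on Learning Theory*. arXiv:0907.3740.

Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.

Panchenko, D. (2003). Symmetrization approach to concentration inequalities for empirical processes. *Annals of Probability*, 31:2068–2081.

Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, 23:175–186.

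Teicher, H. (1955). An inequality on Poisson probabilities. *Annals of Mathematical Statistics*, 26:147–149.

Vapnik, V. and Chervonenkis, A. (1974). *Theory of Pattern Recognition.* Nauka, Moscow (in Russian).
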